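# Neighborhoods of Infinite Entropy and the Limits of the BC Entropy Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgosha and Anantharam [DA], generalizing Bordenave and Caputo [BC], express the entropy of a unimodular marked tree through the Shannon entropies of its depth $h$ neighborhoods. Both papers assert that these Shannon entropies are finite whenever $\mathbb E[\deg\log\deg]<\infty$. We show that this is true for $h\le2$ and false for every $h\ge3$. Consider the unimodular Galton–Watson tree with degree distribution $p_k\asymp k^{-\tau}$, $\tau>2$. Its BC entropy is finite, but its neighborhood entropy is infinite at depth $3$ exactly when $\tau\le(3+\sqrt5)/2$, and at each greater depth exactly when $\tau\le3$. The optimal moment hypothesis at depth $h\ge2$ is $\mathbb E[\deg^{h-1}\log\deg]<\infty$ for marked trees. For unmarked trees and $h\ge3$ it is $\mathbb E[\deg^{h-1}]<\infty$. Truncating the degrees first gives a formula valid for every positive finite mean degree.

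Heavy tails also break the counting estimate behind the formula. For a uniform random graph on $n$ vertices with a power law degree sequence, $2<\tau<3$, we count the graphs that share its depth $h$ neighborhood distribution. There are explicit exponents $\gamma_h\uparrow1$ such that the logarithm of this count matches the BC prediction up to $o(n)$ when $\gamma_h<0$, and falls short of it by $n(\log n)^{\gamma_h+o(1)}$ when $\gamma_h>0$.

## 1 Preliminaries and Notation

We write $[n]:=\{1,\dots,n\}$ and $x^+:=\max\{x,0\}$, and use natural logarithms. For a discrete random variable $Y$, let $\iota(y):=-\log\mathbb P(Y=y)$, so that its Shannon entropy is $H(Y)=\mathbb E\,\iota(Y)$. The positive constants $c$ and $C$ may change from line to line and depend only on the parameters held fixed. An event holds *with high probability* if its probability tends to $1$ as $n\to\infty$.

### 1.1 Marked Rooted Graphs

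We use the framework of [DA]. Graphs are simple and locally finite. Each vertex carries a mark from a finite set $\Theta$, and each edge carries two marks from a finite set $\Xi$, one towards each endpoint. A graph is *unmarked* if both sets are singletons.

The rooted isomorphism class of the subgraph induced on the ball of radius $h$ around $v$ is denoted by $[G,v]_h$. For a finite graph, $U(G)$ is the law of $G$ rooted at a uniform vertex, and $U(G)_h$ is the law of $[G,v]_h$. For a unimodular law $\mu$ on rooted trees $(T,o)$ (see [AL]), $\mu_h$ is the law of $[T,o]_h$ and $d:=\mathbb E_\mu[\deg(o)]$. For a graph $G$ on $[n]$, let
$$N_h(G):=\big|\{G'\text{ on }[n]:U(G')_h=U(G)_h\}\big|.$$

### 1.2 The BC Entropy

Assume $0<d<\infty$. A sequence of vertex and edge mark counts is *adapted* to $\mu$ if the counts divided by $n$ converge to the densities prescribed by $\mu$, and vanish whenever those densities vanish. Let $m=m(n)$ be the total number of edges. Let $\mathcal G_n(\mu,\epsilon)$ be the set of marked graphs on $[n]$ with these counts for which $U(G)$ is within Lévy–Prokhorov distance $\epsilon$ of $\mu$. Define
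$$\overline\Sigma(\mu):=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\log|\mathcal G_n(\mu,\epsilon)|-m\log n}{n},$$
and define $\underline\Sigma(\mu)$ with $\liminf$. When these agree for all adapted sequences, the common value is the *BC entropy* $\Sigma(\mu)$.

The depth $h$ type of an edge is the pair $(t,t')$ of depth $h-1$ subtrees on its two sides, each with the edge mark towards its root. Let $E_h(t,t')$ count the edges at the root with this type. For $P=\mu_h$, put $\pi_P:=\mathbb E_P[E_h]/d$. With $s(x):=\frac x2-\frac x2\log x$, and provided that $H(P)<\infty$, define
$$J_h(P):=-s(d)+H(P)-\frac d2H(\pi_P)-\sum_{t,t'}\mathbb E_P[\log E_h(t,t')!].$$

### 1.3 The Finiteness Claim

Theorem 3 and Corollary 1 of [DA] state that if $\mathbb E_\mu[\deg(o)\log\deg(o)]<\infty$, then $H(\mu_h)<\infty$ for all $h$ and $\Sigma(\mu)=\lim_hJ_h(\mu_h)$. The unmarked version is in [BC, Theorem 1.3 and Lemma 5.10], where $J_h(\mu_h)$ is replaced by $-\infty$ if $H(\mu_h)=\infty$. Numbering refers to the arXiv versions.

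The argument in [DA, Appendix F] rests on [BC, Lemma 5.4]. That lemma says that if $H(Y)<\infty$ and $L$ is a nonnegative integer valued function of $Y$ with $\mathbb E[L\log L]<\infty$, then $\mathbb E[L\,\iota(Y)]<\infty$. The lemma is incorrect. Let $\mathbb P(L=k)\propto k^{-3}$ and $Y=(L,V)$, where $V$ is uniform on $2^L$ values given $L$. The hypotheses hold, but $\mathbb E[L\,\iota(Y)]\ge\mathbb E[L^2]\log2=\infty$.

We use four facts from [DA] whose proofs do not involve that lemma.

- **(F1)** If $H(\mu_h)<\infty$, then $\overline\Sigma(\mu)\le J_h(\mu_h)$ [Proposition 6].
- **(F2)** If $\mu^k\Rightarrow\mu$, then $\underline\Sigma(\mu)\ge\limsup_k\underline\Sigma(\mu^k)$, the same counts being used throughout [Lemma 5].
- **(F3)** If the degrees are bounded, then $\Sigma(\mu)$ exists and equals $\lim_hJ_h(\mu_h)$. If $\mu$ is also the unimodular Galton–Watson tree $\mathsf{UGWT}_1(\mu_1)$, the value is $J_1(\mu_1)$ [Theorems 2 and 3, using only the finite support case of Proposition 5].
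- **(F4)** The number of unmarked graphs on $[n]$ with $r$ edges is at most $\exp(r\log n+ns(2r/n))$, and $s\le1/2$ [Lemma 9].

Ramanan and Yasodharan [RY] rewrote the associated large deviation rate functions as sums of relative entropies. The closest earlier negative result that we know of is due to Chen, Ramanan and Yasodharan [CRY]. They show that a rate function written as a difference can fail at depth one for vertex marks in a Polish space, because both of its terms blow up. The examples in Theorem 1 below have no marks at all.

## 2 Galton–Watson Trees with Power Law Degrees

In this section, we introduce the main example and estimate the information in its neighborhoods.

Fix $\tau>2$ and put $a:=\tau-2$. Let $p$ be a distribution on the positive integers with $ck^{-\tau}\le p_k\le Ck^{-\tau}$ for all $k\ge1$. Let $D$ have law $p$, with mean $d$, and let $\xi$ have law
$$\hat p_k:=(k+1)p_{k+1}/d\asymp(k+1)^{-1-a},\qquad k\ge0.$$
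In the tree $\mathsf{UGWT}_1(p)$, the root has $D$ children and every other vertex has an independent copy of $\xi$ children.

Let $X_j$ be the isomorphism class of the first $j$ generations below a vertex other than the root. Thus $X_1=\xi$, and $X_{j+1}$ is the multiset of $\xi$ independent copies of $X_j$. The depth $h$ neighborhood of the root is the multiset of $D$ independent copies of $X_{h-1}$. If the tree is viewed from a typical edge at the root, the two sides of that edge are independent Galton–Watson trees with offspring law $\hat p$.

The first lemma is a pointwise form of the familiar bound on what is saved by forgetting the order of a sample; see, for example, [VG].

**Lemma 1.** *Let $M$ be the multiset of i.i.d. discrete random variables $Y_1,\dots,Y_N$. Then*
$$\sum_{i=1}^N\big(\iota(Y_i)-\log N\big)^+\le\iota(M)\le\sum_{i=1}^N\iota(Y_i).$$

*Proof.* A multiset is at least as likely as any one of its orderings, which gives the second inequality. For the first, let $I$ be the set of $i$ with $\iota(Y_i)>\log N$. A fresh sample with multiset $M$ must show the values $Y_i$, $i\in I$, at distinct positions. By a union bound, this has probability at most $N^{|I|}\prod_{i\in I}e^{-\iota(Y_i)}$. ∎

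**Lemma 2.** *Let $M_N$ be the multiset of $N$ independent copies of $\xi$. Then $H(M_N)\le CN^{1/(1+a)}$. For all large $N$, every value of $M_N$ satisfies $\iota(M_N)\ge cN^{1/(1+a)}$.*

*Proof.* A nonnegative integer valued variable with mean $x$ has entropy at most $\psi(x):=(1+x)\log(1+x)-x\log x$, and $\psi$ is increasing. Applying this to the multiplicity of each $k$, we get
$$H(M_N)\le\sum_k\psi(N\hat p_k)\le\int_0^\infty\psi(CNx^{-1-a})\,dx\le CN^{1/(1+a)}.$$

The multiplicities are distributed as independent Poisson variables with means $N\hat p_k$, conditioned to have sum $N$. The conditioning event has probability at least $c/\sqrt N$. For large $N$, at least $cN^{1/(1+a)}$ of the means are at least $1$. A Poisson variable with mean at least $1$ has all atoms at most $1/e$, since it has a Poisson$(1)$ variable as an independent summand. Hence every value of $M_N$ has probability at most $C\sqrt N\exp(-cN^{1/(1+a)})$. ∎

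Since $\mathbb P(\xi\ge y)\ge cy^{-a}$, Lemma 2 gives
$$\mathbb P(\iota(X_2)\ge x)\ge cx^{-a(1+a)},\qquad x\ge1.\tag{1}$$

For the rest of this section, assume $2<\tau<3$, so that $0<a<1$.

**Definition 1.** Put $\alpha_1:=1$ and $\alpha_j:=a^{j-2}\min\{1,a(1+a)\}$ for $j\ge2$. For $h\ge2$, put
$$\gamma_h:=1-(1+a)\alpha_{h-1}.$$

The sequence $\gamma_h$ is nondecreasing, starts at $\gamma_2=-a$, and tends to $1$.

**Lemma 3.** *If $j\ge1$ and $0<\sigma<\alpha_j$, then $\mathbb E[\iota(X_j)^\sigma]<\infty$. Moreover, the number of edges in the depth $j$ neighborhood of the root has a finite moment of some positive order.*

*Proof.* Let $Y_i\ge0$ be i.i.d. and independent of $\xi$. For $0<\sigma\le1$ and $0<b<a$, subadditivity and Jensen's inequality give
$$\mathbb E\Big[\Big(\sum_{i\le\xi}Y_i\Big)^{\sigma b}\Big]\le\mathbb E\Big[\Big(\sum_{i\le\xi}Y_i^\sigma\Big)^b\Big]\le\mathbb E[\xi^b]\,\big(\mathbb E[Y_1^\sigma]\big)^b,\tag{2}$$
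and $\mathbb E[\xi^b]<\infty$.

The variable $\iota(\xi)\le C\log(2+\xi)$ has all moments, which settles $j=1$. For $j=2$, Lemma 2 and Jensen's inequality give $\mathbb E[\iota(M_N)^\sigma]\le CN^{\sigma/(1+a)}$. This is summable against $\hat p_N$ because $\sigma<a(1+a)$. By Lemma 1, $\iota(X_{j+1})$ is at most $\iota(\xi)$ plus a sum of $\xi$ copies of $\iota(X_j)$, so (2) completes the induction. The same induction applies to the number of edges. ∎

**Lemma 4.** *Let $j\ge2$ with $\alpha_j<1$, and let $\epsilon>0$. Let $M$ be the multiset of $N$ independent copies of $X_{j-1}$. Then $\mathbb P(\iota(M)\ge x)\to1$ as $x\to\infty$, uniformly over $x^{\alpha_j/a+\epsilon}\le N\le x^3$.*

*Proof.* We may assume that $\epsilon$ is small. For $j=2$ we have $\alpha_2/a=1+a$, and Lemma 2 applies. Let $j\ge3$, so that $\alpha_j/a=\alpha_{j-1}$.

Suppose $\alpha_{j-1}<1$, and put $y:=(2x)^{\alpha_{j-1}/a+\epsilon/2}$. By induction, for large $x$,
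$$\mathbb P(\iota(X_{j-1})\ge2x)\ge\tfrac12\mathbb P(y\le\xi\le2y)\ge cx^{-\alpha_{j-1}-\epsilon/2}.$$
With probability tending to $1$, one of the $N$ copies therefore has information at least $2x$. Lemma 1 then gives $\iota(M)\ge2x-3\log x\ge x$.

If $\alpha_{j-1}=1$, then $j=3$ and $N\ge x^{1+\epsilon}$. By (1), with probability tending to $1$, at least $cN/(\log N)^2\ge x$ of the copies have information at least $1+\log N$. Lemma 1 again gives the claim. ∎

## 3 Main Results

In this section, we state four theorems, together with the propositions from which Theorem 3 follows. The first theorem shows that the formula $\Sigma=\lim_hJ_h$ fails for the standard scale-free tree.

**Theorem 1.** *Let $\mu=\mathsf{UGWT}_1(p)$, with $p$ as in Section 2 and $\tau>2$. Then $\mathbb E_\mu[\deg(o)\log\deg(o)]<\infty$, and*
$$\Sigma(\mu)=J_1(p)=-s(d)+H(p)-\mathbb E[\log D!]$$
*is finite. Moreover:*

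1. *$H(\mu_h)<\infty$ for $h\le2$.*
2. *$H(\mu_3)=\infty$ if and only if $\tau\le(3+\sqrt5)/2$.*
3. *For each $h\ge4$, $H(\mu_h)=\infty$ if and only if $\tau\le3$.*

*Whenever $H(\mu_h)=\infty$, we also have $H(\pi_{\mu_h})=\infty$.*

Thus, for $2<\tau\le3$ and $h\ge4$, the expression for $J_h(\mu_h)$ reads $\infty-\infty$. Assigning it the value $-\infty$, as in [BC], gives the wrong entropy. The next theorem identifies the moment hypothesis that is needed.

**Theorem 2.** *Consider either of the following settings.*

1. *Marked trees, with $h\ge2$ and $\varphi_h(k):=k^{h-1}\log k$.*
2. *Unmarked trees, with $h\ge3$ and $\varphi_h(k):=k^{h-1}$.*

*Every unimodular $\mu$ with $\mathbb E_\mu[\varphi_h(\deg(o))]<\infty$ satisfies $H(\mu_h)<\infty$. Conversely, let $f\ge0$ be nondecreasing with $\liminf_kf(k)/\varphi_h(k)=0$. Then there is a unimodular $\mu$ with finite mean degree such that $\mathbb E_\mu[f(\deg(o))]<\infty$ and $H(\mu_h)=\infty$. In the first setting, two vertex marks suffice for this example.*

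In particular, the finiteness claim of Section 1.3 holds exactly for $h\le2$. No single polynomial moment makes it true at all depths.

We now turn to finite graphs. The counting step in [DA, Section 6.2] shows that
$$\log N_h(\Gamma_n)=m\log n+nJ_h(P)+o(n)$$
for bounded degree graphs $\Gamma_n$ with tree neighborhoods and $U(\Gamma_n)_h\Rightarrow P$. We ask how far this extends to power law graphs.

Let $d_1,\dots,d_n$ be positive integers, depending on $n$, with even sum $2m$ and empirical distribution $p^{(n)}$. We assume that for some $\eta\in(0,a)$ and all large $n$,
$$\sum_kk^{1+\eta}\,|p^{(n)}_k-p_k|\le n^{-\eta}.\tag{3}$$

**Remark 1.** For small $\eta$, condition (3) holds with high probability if the degrees are i.i.d. with law $p$, with $1$ added to $d_n$ when parity requires it. This follows from Markov's inequality and the bound $\mathbb E|p_k^{(n)}-p_k|\le\min\{2p_k,\sqrt{p_k/n}\}\le2p_k^{1-2\eta}n^{-2\eta}$.

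**Theorem 3.** *Let $2<\tau<3$, let $\mu=\mathsf{UGWT}_1(p)$, and let $G_n$ be a uniform simple unmarked graph with a degree sequence satisfying (3). Fix $h\ge2$ and put*
$$R_n:=m\log n+n\Sigma(\mu)-\log N_h(G_n).$$

1. *If $\gamma_h<0$, then $R_n/n\to0$ in probability.*
2. *If $\gamma_h>0$, then for every $\epsilon>0$, with high probability,*
$$n(\log n)^{\gamma_h-\epsilon}\le R_n\le n(\log n)^{\gamma_h+\epsilon}.$$

For every $\tau\in(2,3)$, the second case occurs at all large depths. For example, $\tau=5/2$ gives $\gamma_3=-1/8$ and $\gamma_4=7/16$. There the counting estimate survives at depth $3$, although $H(\mu_3)=\infty$, and fails by a superlinear amount at depth $4$. We do not decide the boundary case $\gamma_h=0$.

The last theorem shows that the existence of the BC entropy, asserted in [BC] and [DA], is unaffected. Let $\mu^{(k)}$ be obtained from $\mu$ by deleting all edges at vertices of degree greater than $k$. This truncation is also used in those papers.

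**Theorem 4.** *For every unimodular law $\mu$ on marked trees with $0<d<\infty$, the BC entropy exists and*
$$\Sigma(\mu)=\lim_{k\to\infty}\lim_{h\to\infty}J_h\big((\mu^{(k)})_h\big).$$

Theorems 1 and 2 are proved in Sections 5.1 and 5.2, and Theorem 4 in Appendix A. Theorem 3 rests on the following propositions, stated under its hypotheses.

**Proposition 1.** *If $\gamma_h>0$ and $\epsilon>0$, then with high probability $\log N_h(G_n)\le m\log n-n(\log n)^{\gamma_h-\epsilon}$.*

**Proposition 2.** *For every $\epsilon>0$, there are deterministic sets $\mathcal Z_n$ with $\log|\mathcal Z_n|\le n(\log n)^{\gamma_h+\epsilon}$ such that $U(G_n)_h\in\mathcal Z_n$ with high probability.*

These are proved in Sections 5.3 and 5.4. We now deduce Theorem 3 from them.

Let $N^\circ$ be the number of graphs on $[n]$ with degree distribution $p^{(n)}$. Appendix B shows that
$$\log N^\circ=m\log n+nJ_1(p)+o(n),\tag{4}$$
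and $J_1(p)=\Sigma(\mu)$ by Theorem 1. Put $q(z):=\mathbb P(U(G_n)_h=z)$. The distribution $U(G)_h$ determines the degree distribution and is unchanged by relabeling. Hence $N_h(G_n)=q(U(G_n)_h)\,N^\circ$.

The elements of $\mathcal Z_n$ with $q(z)<1/(n|\mathcal Z_n|)$ have total probability at most $1/n$. So, with high probability,
$$0\le\log N^\circ-\log N_h(G_n)\le n(\log n)^{\gamma_h+\epsilon}+\log n.$$
Together with (4), this proves part 1 and the upper bound in part 2. Proposition 1 gives the lower bound.

## 4 The Configuration Model

In this section, we show that local averages over $G_n$ are polynomially close to their values under $\mu$. We work under the hypotheses of Theorem 3 and write $\Lambda:=\log n$.

By (3), $\sum_id_i^{1+\eta}\le Cn$. With $\kappa:=\eta/(1+\eta)$, Hölder's inequality gives
$$\sum_{i\in S}d_i\le Cn(|S|/n)^\kappa\qquad\text{for all }S\subseteq[n].\tag{5}$$
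In particular, $\max_id_i\le Cn^{1-\kappa}$.

The configuration model gives vertex $i$ a set of $d_i$ half edges and matches all half edges uniformly at random. Conditioned on being simple, it has the law of $G_n$. We use two published estimates for this model.

- If the maximum degree is $o(m^{1/4})$, the probability of being simple is $\exp(-\lambda-\lambda^2+o(1))$, where $\lambda=\sum_id_i(d_i-1)/(4m)$ [M].
- A *switching* re-pairs the four half edges of two pairs. If a function of the matching changes by at most $\beta$ under every switching, it deviates from its mean by $t$ or more with probability at most $2\exp(-t^2/(2m\beta^2))$ [W, Theorem 2.19].

**Lemma 5.** *For some $\eta'>0$ and all large $n$, the configuration model is simple with probability at least $\exp(-n^{1-\eta'})$.*

*Proof.* At most $Cn^{1-\eta/5}$ half edges belong to vertices of degree greater than $n^{1/5}$. Match these first, one at a time. There are at least $cn$ vertices of degree one, so each of these half edges is matched to such a vertex with conditional probability at least $c$. If this always happens, what remains is a configuration model with at least $cn$ edges and maximum degree at most $n^{1/5}$. By [M], it is simple with probability at least $\exp(-n^{2/5})$. ∎

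**Definition 2.** Let $\langle G,v\rangle_j$ be the rooted isomorphism class of the subgraph formed by the edges with an endpoint at distance at most $j-1$ from $v$. Given a constant $K$, this class is called *small* if it is a tree with at most $\Lambda^K$ edges.

For a tree, $\langle T,o\rangle_j=[T,o]_j$. By Lemma 3, for any fixed $j$ and $r$, we can choose $K$ so that for large $n$,
$$\mu([T,o]_j\text{ is not small})\le\Lambda^{-r}.\tag{6}$$

**Lemma 6.** *There is $\zeta>0$ such that the following holds for all fixed $j$ and $K$ and all large $n$. If $\phi$ takes values in $[0,1]$ and vanishes off the small classes, then*
$$\mathbb P\Big(\Big|\frac1n\sum_v\phi(\langle G_n,v\rangle_j)-\mathbb E_\mu[\phi([T,o]_j)]\Big|>n^{-\zeta}\Big)\le e^{-\sqrt n}.$$

*Proof.* We first work in the configuration model. Explore it breadth first from a uniform vertex to depth $j$, stopping once more than $\Lambda^K$ edges have been found.

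At each step, propose as partner a uniform choice among all $2m$ half edges. The proposal belongs to a vertex already discovered with probability at most $C\Lambda^Kn^{-\kappa}$, and otherwise it is accepted. By (3), the number of other half edges at the proposed vertex has a law within total variation distance $Cn^{-\eta}$ of $\hat p$. The same bound holds for the degree of the starting vertex and $p$. The exploration can thus be coupled with that of $\mu$ with failure probability at most $n^{-\kappa+o(1)}$. The mean of the average in the lemma is therefore within $n^{-\kappa+o(1)}$ of $\mathbb E_\mu[\phi]$.

A switching preserves all degrees and involves at most four vertices. The term at $v$ can change only if, before or after the switching, $\langle G,v\rangle_j$ is small and one of these vertices is within distance $j-1$ of $v$. All vertices on the connecting path then have degree at most $\Lambda^K$. So the sum changes by at most $8j\Lambda^{Kj}$.

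Choose $2\zeta<\min\{\eta',\kappa,1/2\}$. By [W], the event in the lemma has probability at most $\exp(-n^{1-2\zeta-o(1)})$ in the configuration model. Dividing by the probability in Lemma 5 completes the proof. ∎

After rescaling, Lemma 6 also applies to nonnegative functions bounded by a power of $\Lambda$.

## 5 Proofs of the Main Results

In this section, we prove Theorems 1 and 2, and then the two propositions.

### 5.1 Conditions under which the neighborhood entropy is infinite

*Proof of Theorem 1.* Since $\tau>2$, the quantities $H(p)$, $H(\xi)$ and $\mathbb E[D\log D]$ are finite. Fact (F1) gives $\overline\Sigma(\mu)\le J_1(p)$.

For the reverse inequality, remove the atoms of $p$ above $k$. Let $u$ be their mass and $w$ their contribution to the mean. Add $2u-w$ to $p_1$ and $w-u$ to $p_2$. For large $k$, the result is a finitely supported distribution with mean $d$. As $k\to\infty$, its value of $J_1$ tends to $J_1(p)$, and its Galton–Watson tree converges weakly to $\mu$. Facts (F2) and (F3) give $\underline\Sigma(\mu)\ge J_1(p)$.

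By Lemma 1, for $h\ge2$,
$$H(X_{h-1})-\mathbb E[\log D]\le H(\mu_h)-H(p)\le d\,H(X_{h-1}).$$
Also, $H(\pi_{\mu_h})=2H(X_{h-1})$. It therefore suffices to decide when $H(X_j)$ is finite. It is finite for $j=1$, which proves part 1.

By Lemma 2, $H(X_2)=H(\xi)+\sum_N\hat p_NH(M_N)$ is finite exactly when $\sum_NN^{-1-a+1/(1+a)}$ converges. This happens exactly when $a(1+a)>1$, that is, when $\tau>(3+\sqrt5)/2$. This proves part 2.

If $a>1$, then $\mathbb E\xi<\infty$, and $H(X_{j+1})\le H(\xi)+\mathbb E[\xi]H(X_j)$ is finite for all $j$. If $a\le1$, then Lemma 1 and (1) give
$$H(X_3)\ge\sum_{N\ge2}\hat p_N\,N\log N\;\mathbb P(\iota(X_2)\ge2\log N)\ge c\sum_{N\ge2}N^{-a}(\log N)^{1-a(1+a)}=\infty.$$
At $a=1$, the last series is $\sum1/(N\log N)$. Since $H(X_j)$ is nondecreasing in $j$, part 3 follows. ∎

### 5.2 The optimal moment condition

*Proof of Theorem 2.* **Sufficiency.** We may assume $d>0$. Bias $\mu$ by $\deg(o)/d$, run a simple random walk $v_0=o,v_1,\dots$, and write $\widetilde{\mathbb E}$ for the resulting expectation. By unimodularity, the walk is stationary [AL, Theorem 4.1]. For $\ell\ge1$ and any nonnegative function $F$ of a walk,
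$$\mathbb E_\mu\Big[\sum_{\text{walks }o=v_0,\dots,v_\ell}F\Big]=d\,\widetilde{\mathbb E}\Big[F\prod_{i=1}^{\ell-1}\deg(v_i)\Big].\tag{7}$$
We construct prefix-free codes for $[T,o]_h$ with finite expected length, using a fixed representative of each class.

In the marked setting, record the mark of the root. Then, for each vertex at depth at most $h-1$ in breadth first order, record how many children it has with each combination of vertex and edge marks. An integer $x\ge0$ can be written in $1+2\log_2(1+x)$ bits. The total length is thus at most $C+C\sum_v\log(1+\deg(v))$, summed over these vertices.

Apply (7) with $F=\log(1+\deg(v_\ell))$, and bound every degree by the largest of $\deg(v_1),\dots,\deg(v_\ell)$. By stationarity, the vertices at depth $\ell$ contribute at most $\ell\,\mathbb E_\mu[\deg(o)^\ell\log(1+\deg(o))]$ to the expected sum. This is finite for $\ell\le h-1$.

In the unmarked setting, record in unary the number of children of each vertex at depth at most $h-2$. Next, consider a vertex $v$ at depth $h-2$ with $r\ge1$ children, which in turn have $x_1,\dots,x_r$ children. Order them so that the residues of the $x_i$ modulo $r$ are nondecreasing. There are at most $4^r$ such sequences of residues, so they can be recorded in $2r$ bits. Record each quotient $\lfloor x_i/r\rfloor$ in unary.

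Since $r\ge\deg(v)/2$, the total length is at most a constant times the number of vertices at depth at most $h-1$, plus
$$2\sum_{\text{walks }o=v_0,\dots,v_{h-1}}\frac{\deg(v_{h-1})}{\deg(v_{h-2})}.$$
As $h\ge3$, the denominator cancels one factor in (7) and leaves a product of $h-2$ degrees. The same argument as before bounds the expected length by $C+C\,\mathbb E_\mu[\deg(o)^{h-1}]$.

**Optimality.** For large $k$, we construct a unimodular $\nu^k$ with degrees at most $k$ and $H(\nu^k_h)\ge c\varphi_h(k)$.

In the unmarked setting, take the unimodular Galton–Watson tree with degrees uniform on $[k]$, and define $\xi$ and $X_j$ for it as in Section 2. The atoms of $\xi$ are at most $2/k$, and $\mathbb P(k/8\le\xi\le k/4)\ge c$. Lemma 1 gives $H(X_2)\ge ck$, and then $H(X_{j+1})\ge ck(H(X_j)-\log k)$ for $j\ge2$. The same recursion holds at the root. Hence $H(\nu_h^k)\ge ck^{h-1}$.

In the marked setting, let $\Theta=\{0,1\}$ and $k':=\lfloor k/2\rfloor$. Give the root a uniform mark. Independently, let its numbers $(n_0,n_1)$ of neighbors with each mark be uniform on $[k']^2$. All four edge types have the same expected count, so this defines a marked unimodular Galton–Watson tree $\nu^k$ [DA, Section 2]. At a vertex whose parent has mark $\theta$, the pair $(n_0,n_1)$ has the uniform law biased by $n_\theta$. The subtrees below different children are independent given the marks.

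Let $u_j$ be the least entropy of the depth $j$ subtree at a vertex other than the root, over the four choices of its mark and its parent's mark. The biased law has atoms at most $2/k'^2$, so $u_1\ge\frac32\log k$ for large $k$. Forgetting the order of $r\le k$ subtrees loses at most $r\log k$ nats. Hence $u_{j+1}\ge ck(u_j-\log k)$, and likewise at the root. This gives $H(\nu_h^k)\ge ck^{h-1}\log k$.

In either setting, choose large $k_i$ with $f(k_i)+k_i\le2^{-i}\varphi_h(k_i)$. Let $\mu$ be the mixture of the $\nu^{k_i}$ with weights proportional to $1/\varphi_h(k_i)$. It is unimodular, and $\mathbb E_\mu[f(\deg(o))+\deg(o)]<\infty$. By concavity of entropy, $H(\mu_h)\ge\sum_ic=\infty$. ∎

### 5.3 Lower bound on the deficit

We use rare neighborhoods as labels for vertices, an idea familiar from canonical labeling [CP] and shotgun assembly [MR]. Here they label only a vanishing fraction of the vertices. Each edge into a labeled vertex nevertheless reduces the count by a power of $n$.

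*Proof of Proposition 1.* Since $\gamma_h>0$, we have $h\ge3$ and $\alpha:=\alpha_{h-1}<1$. Fix a small $\delta>0$ and put
$$D_1:=\Lambda^{\alpha/a+\delta},\qquad D_2:=D_1^a\Lambda^\delta.$$
For small $\delta$, we have $D_2=o(D_1)$. Fix a large $K$, and define two disjoint sets of vertices.

- $W$ consists of the vertices with degree in $[D_2,2D_2]$.
- $A$ consists of the vertices $u$ with degree in $[D_1,2D_1]$ for which $t=\langle G_n,u\rangle_{h-1}$ is small and $\mu_{h-1}(t)\le1/n$.

By (3), $|W|\le CnD_2^{-1-a}$ and $|A|\le CnD_1^{-1-a}$. Partition $A$ into cells according to $t$. There are at most $4^{\Lambda^K+1}$ small classes. By Lemma 6 and a union bound, with high probability every cell has at most $2n^{1-\zeta}$ members.

*Step 1: there are many edges between $W$ and $A$.* Let $\ell$ be their number. View $\mu$ from a typical edge $(o,u)$ at the root. The two degrees are independent, and they lie in $[D_2,2D_2]$ and $[D_1,2D_1]$ respectively with probability at least $c(D_1D_2)^{-a}$.

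Given such degrees, let $M$ be the multiset of depth $h-2$ subtrees at the children of $u$. By Lemma 4 with $j=h-1$ and $x=2\Lambda$, we have $\iota(M)\ge2\Lambda$ with probability $1-o(1)$. The neighborhood $[T,u]_{h-1}$ consists of $M$ and one more subtree. On this event, a union bound over the position of the extra subtree gives
$$\mu_{h-1}([T,u]_{h-1})\le2D_1e^{-2\Lambda}\le1/n.$$

If $v\in W$ and $\langle G_n,v\rangle_h$ is small, let $\phi$ be the number of neighbors of $v$ in $A$. Otherwise, let $\phi=0$. This is a function of $\langle G_n,v\rangle_h$, bounded by $2D_2$. For large $K$, the preceding estimates and (6) give $\mathbb E_\mu[\phi]\ge c(D_1D_2)^{-a}$. By Lemma 6, with high probability,
$$\ell\ge cn(D_1D_2)^{-a}=n\Lambda^{-(1+a)\alpha-O(\delta)}.\tag{8}$$
Consequently, $|W|/\ell\le CD_1^a/D_2\to0$ and $|A|/\ell\le CD_2^a/D_1\to0$.

*Step 2: counting.* Let $U(G')_h=U(G_n)_h$. Choose a permutation $\rho$ with $[G',\rho(v)]_h=[G_n,v]_h$ for all $v$. The class $[G,v]_h$ determines $\langle G,v\rangle_{h-1}$, and also the multiset of the classes $\langle G,u\rangle_{h-1}$ over the neighbors $u$ of $v$. Therefore, for each $w\in W$ and each cell $B$ of $A$, the vertex $\rho(w)$ has as many neighbors in $\rho(B)$ as $w$ has in $B$.

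We can thus specify $G'$ by the following data.

1. The restriction of $\rho$ to $A\cup W$, with at most $n^{|A|+|W|}$ choices.
2. The $\ell$ edges between $\rho(W)$ and $\rho(A)$. Each goes from a known vertex into a known cell, so there are at most $(2n^{1-\zeta})^\ell$ choices.
3. The other $m-\ell$ edges, which are counted by (F4).

It follows that
$$\log N_h(G_n)\le m\Lambda-(\zeta-o(1))\,\ell\Lambda+n/2.$$
By (8), $\ell\Lambda\ge n\Lambda^{\gamma_h-O(\delta)}$. Since $\gamma_h>0$, taking $\delta$ small completes the proof. ∎

### 5.4 Upper bound on the deficit

*Proof of Proposition 2.* We describe $U(G_n)_h$ in stages. The *cost* of a stage is a deterministic bound on the logarithm of its number of outcomes, given the earlier stages. It suffices to give a description that succeeds with high probability and has total cost at most $n\Lambda^{\gamma_h+\epsilon}$.

Call $v$ *good* if $\langle G_n,v\rangle_{h+1}$ is small, and *bad* otherwise. For a good vertex, $[G_n,v]_h$ is a tree.

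*The bad vertices.* By (6) and Lemma 6, with high probability there are at most $2n\Lambda^{-r}$ bad vertices, where $r$ can be made as large as we wish by the choice of $K$. Apply (5) $h+1$ times. For large $r$, at most $n\Lambda^{-3}$ edges have an endpoint within distance $h$ of a bad vertex. List these edges and the bad vertices, at cost $O(n\Lambda^{-2})$. This determines $[G_n,v]_j$ for all bad $v$ and all $j\le h$.

*The good vertices.* We describe the multiset of their depth $j$ neighborhoods for $j=1,\dots,h$ in turn. At depth $1$, these are stars with at most $\Lambda^K$ edges, and their multiplicities cost $O(\Lambda^{K+1})$.

Let $2\le j\le h$, so that $U(G_n)_{j-1}$ is known. Let $\mathcal D$ be the set of trees obtained by deleting one branch at the root from a tree in the support of $U(G_n)_{j-1}$. Then $|\mathcal D|\le2m$. For a good vertex $v$, the class $[G_n,v]_j$ is the multiset of the subtrees rooted at its neighbors. Each of these lies in $\mathcal D$, since it arises from a neighbor's depth $j-1$ neighborhood by deleting the branch through $v$.

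Give a tree $t$ the weight
$$y(t):=1+\min\{-\log\mathbb P(X_{j-1}=t),\ \log2m\}.$$
Then $\sum_{t\in\mathcal D}e^{-y(t)}\le2/e$. Summing $e^{-\text{total weight}}$ over all finite sequences in $\mathcal D$ therefore gives at most $(1-2/e)^{-1}<4$. Hence
$$\big|\{N\text{-tuples of finite sequences in }\mathcal D\text{ of total weight at most }B\}\big|\le4^Ne^B.\tag{9}$$

Call a good vertex *light* if its subtrees have total weight at most $\Lambda/2$, and *heavy* otherwise. By (9), there are at most $4\sqrt n$ possible neighborhoods of light vertices. Their multiplicities cost $O(\Lambda\sqrt n)$.

For each heavy vertex, choose a subtree of largest weight as its *leader*. Suppose there are at most $N$ heavy vertices, and that their other subtrees have total weight at most $B$. Record the multiset of leaders. Then go through the heavy vertices in the order of their leaders in $\mathcal D$, and record the sequence of other subtrees of each. By (9), this costs
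$$\log\binom{2m+N}{N}+N\log4+B.\tag{10}$$

It remains to bound $N$ and $B$. Fix $0<\sigma<\alpha_{j-1}$ and $0<b<a$, and let $Y,Y_1,Y_2,\dots$ be independent copies of $y(X_{j-1})$. By Lemma 3, $\mathbb E[Y^\sigma]\le C$ uniformly in $n$. Since $Y\le C\Lambda$, we also have $\mathbb E[Y]\le C\Lambda^{1-\sigma}$. Under $\mu$, the root is heavy with probability at most
$$d\,\mathbb E[Y^\sigma](\Lambda/2)^{-\sigma}\le C\Lambda^{-\sigma}.$$

At a heavy vertex, a subtree that is not the leader carries at most half of the total weight. The remaining subtrees thus have total weight greater than $\Lambda/4$. So the expected contribution of the root to $B$ is at most
$$\mathbb E\Big[\sum_{i\le D}Y_i\,\mathbf 1\Big\{\sum_{i'\le D,\ i'\ne i}Y_{i'}>\Lambda/4\Big\}\Big]=d\,\mathbb E[Y]\;\mathbb P\Big(\sum_{i\le\xi}Y_i>\Lambda/4\Big)\le C\Lambda^{1-\sigma-\sigma b},$$
where the last step uses (2) and Markov's inequality.

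The contributions of $v$ to $N$ and to $B$ are functions of $\langle G_n,v\rangle_{h+1}$. They vanish off the small classes and are bounded by a power of $\Lambda$. By Lemma 6, with high probability we may take
$$N=\lceil Cn\Lambda^{-\sigma}\rceil,\qquad B=Cn\Lambda^{1-\sigma(1+b)}.$$
The first two terms of (10) are then $O(n\Lambda^{-\sigma}\log\Lambda)$, which is $o(B)$ because $\sigma b<1$.

As $\sigma\uparrow\alpha_{j-1}$ and $b\uparrow a$, the exponent $1-\sigma(1+b)$ tends to $\gamma_j\le\gamma_h$. All other costs are negligible because $\gamma_h>-1$. Summing over $j$ completes the proof. ∎

## Appendix A. Proof of Theorem 4

In this appendix, we compare the counts for $\mu$ and $\mu^{(k)}$ directly. Fix a sequence of counts adapted to $\mu$.

The law $\mu^{(k)}$ is unimodular, has bounded degrees and the same root mark distribution as $\mu$, and converges weakly to $\mu$. For large $k$, the same edge mark densities vanish for both laws. By (F3), $S_k:=\Sigma(\mu^{(k)})=\lim_hJ_h((\mu^{(k)})_h)$ exists. Let $2\delta_k$ be the difference of the two mean degrees, so that $\delta_k\to0$.

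*Upper bound.* Assume $\overline\Sigma(\mu)>-\infty$. Choose a subsequence of $n$, and $\epsilon_n\to0$, along which the normalized logarithm of $|\mathcal G_n(\mu,\epsilon_n)|$ tends to $\overline\Sigma(\mu)$. For $G\in\mathcal G_n(\mu,\epsilon_n)$, let $G'$ be obtained by deleting all edges at vertices of degree greater than $k$.

The class $[G',v]_r$ is determined by $[G,v]_{r+1}$, so $U(G')\Rightarrow\mu^{(k)}$ uniformly over these $G$. As $G'$ has bounded degrees, its edge mark densities converge to those of $\mu^{(k)}$. There are only polynomially many edge mark count vectors, so we may restrict to the most frequent one, with $m'$ edges. These vectors extend to a sequence adapted to $\mu^{(k)}$, and $(m-m')/n\to\delta_k$.

By (F4), each $G'$ arises from at most $|\Xi|^{2(m-m')}\exp\big((m-m')\log n+ns(2\delta_k)+o(n)\big)$ graphs $G$. Hence
$$\overline\Sigma(\mu)\le S_k+s(2\delta_k)+2\delta_k\log|\Xi|.$$
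It follows that $\overline\Sigma(\mu)\le\liminf_kS_k$.

*Lower bound.* Keep the vertex mark counts. Choose edge mark counts adapted to $\mu^{(k)}$ that are entrywise at most the given ones, with total $m'$. To a graph $G'\in\mathcal G_n(\mu^{(k)},1/k)$, add $m-m'$ edges in arbitrary vacant positions, carrying the missing marks. This gives at least
$$\binom{\binom n2-m'}{m-m'}=\exp\big((m-m')\log n+ns(2\delta_k)+o(n)\big)$$
graphs. Each of them arises from at most $\binom m{m-m'}$ choices of $G'$, and $n^{-1}\log\binom m{m-m'}$ tends to $0$ as $n\to\infty$ and then $k\to\infty$.

Fix $r$ and $L$, and let $B_r(v)$ denote a ball in $G'$. If $v$ is within distance $r$ of an endpoint $x$ of a new edge, then $B_r(x)\subseteq B_{2r}(v)$. So the number of vertices whose depth $r$ neighborhood changes is at most
$$2(m-m')L+|\{v:|B_{2r}(v)|>L\}|.$$
This is an arbitrarily small fraction of $n$ if we take first $L$, then $k$, and then $n$ large. Thus, for any $\epsilon>0$ and large $k$ and $n$, all the resulting graphs lie in $\mathcal G_n(\mu,\epsilon)$. This gives $\underline\Sigma(\mu)\ge\limsup_kS_k$ and completes the proof. ∎

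## Appendix B. Derivation of (4)

Each simple graph with degrees $d_1,\dots,d_n$ corresponds to $\prod_id_i!$ matchings. Hence
$$N^\circ=\frac{n!}{\prod_k(np_k^{(n)})!}\cdot\frac{(2m-1)!!}{\prod_id_i!}\cdot\mathbb P(\text{simple}).$$
The last factor is $e^{o(n)}$ by Lemma 5.

There are $O(\sqrt n)$ distinct degrees, so the logarithm of the first factor is $nH(p^{(n)})+o(n)$. We have $H(p^{(n)})\to H(p)$. Indeed, $p^{(n)}\to p$, and the bound $-x\log x\le2x\log k+k^{-2}$ at $x=p_k^{(n)}$ controls the tails uniformly, since the means are bounded.

By (3), $2m/n\to d$ and $n^{-1}\sum_i\log d_i!\to\mathbb E[\log D!]$. Stirling's formula gives
$$\log(2m-1)!!=m\log(2m)-m+O(1)=m\log n-ns(d)+o(n).$$
Adding these estimates gives (4).
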